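# On Fast Rates for Graph Reconstruction: An Elementary Proof with Explicit Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

In *graph reconstruction*, one learns to predict from the features of two vertices whether they are connected. Papa, Clémençon and Bellet (2016) showed that empirical risk minimization over a VC class attains the rate $O_{\mathbb P}(\log n/n)$ on a training graph with $n$ vertices, with no margin condition. Their proof combines decoupling, inequalities for degenerate $U$-processes, concentration of suprema and local Rademacher averages. We give a proof of about one page that needs none of these tools. It applies one elementary exponential inequality twice: first to the edges given the features, then to the features along matchings. Beyond the inequalities of Jensen and Markov, the only result quoted is Sauer's lemma. The theorem is recovered in full, with explicit constants and with any factor larger than one in front of the bias.

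## 1 Introduction

Learning rates faster than $1/\sqrt n$ usually depend on a relation between the variance of the excess loss and its mean. In binary classification, this relation comes from a margin condition, which limits how often the conditional probability of a label is close to $1/2$ (Mammen and Tsybakov, 1999; Massart and Nédélec, 2006). A localization argument then turns it into a risk bound (see Boucheron et al., 2005).

*Graph reconstruction* is a case where no margin condition is needed. The data are the features of $n$ vertices and the presence or absence of each of the $n(n-1)/2$ possible edges. Biau and Bleakley (2006) formalized the problem and obtained the rate $O_{\mathbb P}(1/\sqrt n)$ for Empirical Risk Minimization (ERM). Papa et al. (2016, Theorem 1) then established the rate $O_{\mathbb P}(\log n/n)$ for every distribution, through a second order analysis of $U$-processes. This paper revisits their theorem and makes two contributions.

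**An elementary proof.** Once the edge labels are replaced by their conditional means, the excess loss takes values in $[0,1]$, so its second moment is at most its mean. Averaging over matchings, which gives only slow rates on the raw labels, then gives the fast rate directly. A single inequality for independent variables controls both the replacement and the matchings.

**Explicit constants.** For every $\theta\in(0,1]$, we obtain the factor $1+\theta$ in front of the bias and the remainder $504\,V\log(n/\delta)/(\theta n)$, simultaneously for all $n\ge2$. Here $V$ is the VC-dimension and $1-\delta$ the confidence level.

Section 2 describes the model and reviews earlier work. Section 3 states the theorem and the two lemmas behind it, and Section 4 concludes. The Supplementary Material contains a remark on the model and the complete proofs.

## 2 Background and Preliminaries

We first fix the notation, and then discuss the existing proof and the origin of the ideas we use.

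### 2.1 The Probabilistic Setup

The vertices $1,\dots,n$ carry i.i.d. features $X_1,\dots,X_n$ with values in a measurable space $\mathcal X$. Given the features, the edge labels $e_{i,j}\in\{0,1\}$, $i<j$, are drawn independently, with
$$\mathbb P\{e_{i,j}=1\mid X_1,\dots,X_n\}=\eta(X_i,X_j).$$
The law of the features and the symmetric measurable function $\eta:\mathcal X^2\to[0,1]$ are arbitrary.

A *reconstruction rule* is a symmetric measurable map $g:\mathcal X^2\to\{0,1\}$. Its risk and empirical risk are
$$\mathcal R(g)=\mathbb P\{g(X_1,X_2)\ne e_{1,2}\},\qquad \widehat{\mathcal R}_n(g)=\frac{2}{n(n-1)}\sum_{i<j}\mathbb I\{g(X_i,X_j)\ne e_{i,j}\}.$$
The Bayes rule $g^*=\mathbb I\{\eta>1/2\}$ has the smallest risk, denoted by $\mathcal R^*$. We write $\Lambda(g)=\mathcal R(g)-\mathcal R^*$. As is customary, suprema over a class of rules and empirical risk minimizers are taken to be measurable.

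**Remark 1** (ON THE MODEL) *Papa et al. (2016) describe the dependence between edges informally. We use independence given the features, which underlies their decoupling lemma and their variance computation, and is how their synthetic graphs are generated. Independence of vertex-disjoint pairs alone would make the theorem false (see Section A). We assume nothing further about the marginal law of the graph.*

We shall use the following counting bound.

**Sauer's lemma** (Sauer, 1972). *A class of $\{0,1\}$-valued functions of VC-dimension $V<\infty$ has at most $(m+1)^V$ distinct restrictions to any $m$ points.*

### 2.2 Related Results and Techniques

Papa et al. (2016) split the centered empirical excess risk into a $U$-statistic of the features and a term due to edge noise. They treat the noise by decoupling, two randomizations and a bound for Rademacher chaos. The second Hoeffding decomposition splits the $U$-statistic again. Its degenerate part requires an inequality for degenerate $U$-processes (Arcones and Giné, 1994; Clémençon et al., 2008). Its linear part requires the inequalities of Bousquet and Bernstein, together with a fixed-point bound for local Rademacher averages. Wang et al. (2018) extend this scheme to weighted ERM on incomplete graphs, still using the decomposition, decoupling and chaos bounds. We know of no simpler proof in the literature.

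We keep two ideas from Papa et al.: conditioning on the features, and the inequality $|1-2\eta|^2\le|1-2\eta|$ behind their variance lemma. Our other ingredients also have a history. Splitting a dependent sum into sums of independent terms and using convexity is due to Hoeffding (1963, Section 5). Janson (2004) developed this in terms of colorings, and Clémençon et al. (2008) and Biau and Bleakley (2006) used it to obtain slow rates. Exchanging a sample with a ghost sample goes back to Vapnik and Chervonenkis (1971), with exponential versions by Audibert (2004) and Catoni (2007). The two-point inequality (4) below is, up to constants, the main technical lemma of Grünwald et al. (2021), and we include a short verification. Related symmetrizations appear in Zhivotovskiy and Hanneke (2016) and Portier (2026).

Our contribution is to show that these elementary tools suffice for graph reconstruction, provided the edge noise is removed *before* passing to matchings.

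## 3 One Inequality Is Enough!

The main result is the following explicit form of the theorem of Papa et al. (2016).

**Theorem 1** (FAST RATES) *Let $\mathcal G$ be a class of reconstruction rules of VC-dimension $V<\infty$, and for each $n$ let $\widehat g_n$ be any minimizer of $\widehat{\mathcal R}_n$ over $\mathcal G$. Fix $\theta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $n\ge2$,*
$$\mathcal R(\widehat g_n)-\mathcal R^*\le(1+\theta)\Big(\inf_{g\in\mathcal G}\mathcal R(g)-\mathcal R^*\Big)+\frac{504}{\theta}\cdot\frac{V\log(n/\delta)}{n}.$$

**Remark 2** (ON THE STATEMENT) *The choice $\theta=1$ gives Theorem 1 of Papa et al. (2016) with $C=504$. Varying $\theta$ gives the refinement in their supplement (Theorem 6 there), where the case $\theta>1$ follows from $\theta=1$. The Bayes rule need not belong to $\mathcal G$, and the infimum need not be attained. The constant has not been optimized.*

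We now set up the argument, which is completed in Section B. Fix $n\ge2$ and a reference rule $h\in\mathcal G$, and put $t=\theta/12$. For $i<j$, define
$$\xi_{i,j}(g)=t\,(1-2e_{i,j})\,(g-h)(X_i,X_j),\qquad \bar\xi_{i,j}(g)=t\,\big(1-2\eta(X_i,X_j)\big)\,(g-h)(X_i,X_j).$$
Since $\mathbb I\{a\ne e\}=e+(1-2e)a$ for $a,e\in\{0,1\}$, the variable $\xi_{i,j}(g)$ is $t$ times the difference between the losses of $g$ and $h$ on the pair $(i,j)$. Its conditional mean given the features is $\bar\xi_{i,j}(g)$. We compare $g$ with $h$ through the deterministic quantity
$$D(g)=\mathbb E[\bar\xi_{1,2}(g)]-4\,\mathbb E[\bar\xi_{1,2}(g)^2].$$
The fluctuations due to the edges and to the features are measured by
$$A=\sup_{g\in\mathcal G}\frac1n\sum_{i<j}\big(\bar\xi_{i,j}(g)-\xi_{i,j}(g)\big),\qquad B=\sup_{g\in\mathcal G}\frac1n\sum_{i<j}\big(D(g)-\bar\xi_{i,j}(g)\big).$$
The definition of $\widehat g_n$ gives $\sum_{i<j}\xi_{i,j}(\widehat g_n)\le0$. Evaluating both sums at $\widehat g_n$ and adding them therefore yields
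$$\frac{n-1}{2}\,D(\widehat g_n)\le A+B.\tag{1}$$

The first lemma relates the left side of (1) to the excess risk.

**Lemma 2** (SECOND MOMENT CONTROL) *Let $c=t(1-4t)$, so that $c\ge\theta/18$. Every rule $g$ satisfies*
$$D(g)\ge c\,\big(\Lambda(g)-(1+\theta)\Lambda(h)\big).$$

The second lemma handles both terms on the right side. Its variables need not be identically distributed.

**Lemma 3** (EXCHANGE INEQUALITY) *Let $(Z_k,W_k)$, $1\le k\le m$, be independent random variables with values in $\mathcal X^2\times[-\frac1{12},\frac1{12}]$, and set $\zeta_k(g)=W_k\,(g-h)(Z_k)$. Then*
$$\mathbb E\,\sup_{g\in\mathcal G}\ \exp\sum_{k=1}^m\Big(\mathbb E[\zeta_k(g)]-4\,\mathbb E[\zeta_k(g)^2]-\zeta_k(g)\Big)\le(2m+1)^V.\tag{2}$$

For $A$, we apply (2) conditionally on the features. There are fewer than $n^2$ terms, each of size at most $1/n$, so the quadratic correction is bounded by a constant. For $B$, we partition the pairs into $n$ matchings and apply (2) to each of them. In that case the quadratic correction is already part of $D(g)$. The two applications give
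$$\mathbb E\big[e^{A+B}\big]\le2n^{4V},\tag{3}$$
and Theorem 1 follows from (1), Lemma 2 and Markov's inequality.

## 4 Conclusion

The universal fast rate for graph reconstruction rests on two facts. The edge noise is averaged over about $n^2/2$ conditionally independent labels, so a square-root bound on it is already of order $1/n$. What remains is a nonnegative bounded excess loss, for which about $n/2$ independent pairs give a fast rate. One exchange inequality captures both facts. We have treated the 0-1 loss on a fully observed training graph. A natural next question is whether the weighted bounds of Wang et al. (2018) admit an equally short proof.

---

# Supplementary Material

Section A justifies Remark 1 and is not used in the proofs. Section B proves the results of Section 3.

## A Additional Remark: Independence of the Edges

Suppose that only labels of vertex-disjoint pairs were required to be independent given the features. For $n\ge12$, let $q=2^{-1/2}+n^{-1/2}$. Take i.i.d. Bernoulli$(q)$ variables $Y_i$, independent of the features, and set $e_{i,j}=Y_iY_j$. The weaker requirement holds, with $\eta\equiv q^2>1/2$.

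Let $\mathcal G$ consist of the two constant rules. Then $V=1$, the bias is zero, and the rule $0$ has excess risk $2q^2-1\ge2\sqrt{2/n}$. With $K=\sum_iY_i$, the observed edge density is
$$\frac{K(K-1)}{n(n-1)}\le\Big(\frac Kn\Big)^2.$$
Hence ERM selects the rule $0$ whenever $K<n/\sqrt2=nq-\sqrt n$. By the central limit theorem, the probability of this event has a positive limit. For $\delta$ below that limit, no bound $C\log(n/\delta)/n$ with a universal constant $C$ can hold.

## B Technical Proofs

### B.1 Proof of Lemma 2

Let $f_g$ be the value of $(1-2\eta)(g-g^*)$ at $(X_1,X_2)$. By the definition of $g^*$, the two factors never have opposite signs, so $0\le f_g\le1$. The identity $\mathbb I\{a\ne e\}=e+(1-2e)a$ gives $\mathbb E[f_g]=\Lambda(g)$.

Now $\bar\xi_{1,2}(g)=t(f_g-f_h)$ and $(f_g-f_h)^2\le f_g+f_h$. Therefore
$$D(g)\ge t\big((1-4t)\Lambda(g)-(1+4t)\Lambda(h)\big).$$
Since $4t=\theta/3$ and $\theta\le1$, we have $1+4t\le(1-4t)(1+\theta)$, and the claim follows. $\square$

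### B.2 Proof of Lemma 3

Set $\phi(u,v)=\exp(v-4v^2-u)$. For $|u|,|v|\le1/12$,
$$\frac{\phi(u,v)+\phi(v,u)}2=e^{-2(u^2+v^2)}\cosh\big((v-u)(1-2u-2v)\big)\le1.\tag{4}$$
The inequality holds because $\cosh x\le e^{x^2/2}$, $(v-u)^2\le2(u^2+v^2)$ and $(1-2u-2v)^2\le16/9<2$.

Let $(Z'_k,W'_k)_{k\le m}$ be an independent copy of the sample, and define $\zeta'_k(g)$ accordingly. Jensen's inequality with respect to this copy bounds the left side of (2) by
$$\mathbb E\,\sup_{g\in\mathcal G}\prod_{k=1}^m\phi\big(\zeta_k(g),\zeta'_k(g)\big).\tag{5}$$
For each $k$, toss an independent fair coin to decide whether to exchange $(Z_k,W_k)$ with $(Z'_k,W'_k)$. This preserves the joint law of the samples, and hence the value of (5).

Now fix the two samples as they were before the exchanges. By Sauer's lemma, the array $(\zeta_k(g),\zeta'_k(g))_{k\le m}$ takes at most $(2m+1)^V$ values $(u_k,v_k)_{k\le m}$ as $g$ ranges over $\mathcal G$. Bound the supremum by the sum over these values. Averaged over the coins, each summand equals
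$$\prod_{k=1}^m\frac{\phi(u_k,v_k)+\phi(v_k,u_k)}2,$$
which is at most $1$ by (4). $\square$

### B.3 Proof of Theorem 1

If $V=0$, the class has a single element and the theorem is immediate. Assume $V\ge1$, and fix $n\ge2$ and $h\in\mathcal G$ as in Section 3.

**The edges.** Condition on the features. Apply Lemma 3 to the $m=n(n-1)/2$ conditionally independent variables with $Z_{i,j}=(X_i,X_j)$ and $W_{i,j}=t(1-2e_{i,j})/n$. Then $\zeta_{i,j}(g)=\xi_{i,j}(g)/n$ has conditional mean $\bar\xi_{i,j}(g)/n$. For every $g$, the quadratic terms in (2) total at most $4mt^2/n^2\le2t^2<\log2$. Since $2m+1\le n^2$, we obtain
$$\mathbb E\big[e^A\mid X_1,\dots,X_n\big]\le2n^{2V}.$$

**The features.** For $r=1,\dots,n$, let $M_r$ be the set of pairs $i<j$ with $i+j\equiv r\pmod n$. These sets partition the pairs. Within $M_r$ each vertex has at most one partner, so the variables $Z_{i,j}=(X_i,X_j)$, $(i,j)\in M_r$, are independent. Put
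$$B_r=\sup_{g\in\mathcal G}\sum_{(i,j)\in M_r}\big(D(g)-\bar\xi_{i,j}(g)\big),$$
an empty sum being zero. Lemma 3 with $W_{i,j}=t(1-2\eta(X_i,X_j))$ gives $\mathbb E[e^{B_r}]\le(2|M_r|+1)^V\le n^{2V}$. As $B\le\frac1n\sum_rB_r$, convexity of the exponential yields
$$\mathbb E\big[e^B\big]\le\frac1n\sum_{r=1}^n\mathbb E\big[e^{B_r}\big]\le n^{2V}.$$

**Conclusion.** Since $B$ depends only on the features, the two bounds multiply to give (3). By (1) and Lemma 2,
$$\mathbb E\exp\Big(\frac{c(n-1)}2\big(\Lambda(\widehat g_n)-(1+\theta)\Lambda(h)\big)\Big)\le2n^{4V}.$$
This holds for every $h\in\mathcal G$, and $h$ enters only through the number $\Lambda(h)$. By continuity, we may replace that number by $\inf_{\mathcal G}\Lambda$. Markov's inequality then shows that, with probability at least $1-\delta/n^2$,
$$\Lambda(\widehat g_n)-(1+\theta)\inf_{\mathcal G}\Lambda\le\frac{2}{c(n-1)}\log\frac{2n^{4V+2}}{\delta}\le\frac{72}{\theta n}\cdot7V\log\frac n\delta.$$
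The last step uses $c\ge\theta/18$, $n-1\ge n/2$ and $2n^{4V+2}\le n^{7V}$. Since $\sum_{n\ge2}n^{-2}<1$, a union bound over $n$ completes the proof. $\square$
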